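# Tight Bounds for Preemptive, Nonmigratory Scheduling of Multiclass Parallel Machines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sethuraman and Squillante [1] arrived at deterministic scheduling from a stochastic problem. For the deterministic case they, and independently Skutella [2], obtained a 3/2-approximation: solve a convex program, route the jobs independently, and sequence each machine by an index. We determine what this method achieves when the jobs are stochastic, and we show that in two settings no polynomial-time method can do better.

Throughout, the machines are unrelated and all jobs are present at time zero. A job may be preempted but may not change machines. The first two results concern independent jobs, and the benchmark is the best policy that routes and sequences *adaptively*.

1. For jobs that change class as they are served, with class-dependent holding costs, a fixed assignment within a factor of **2** of optimal can be computed in polynomial time. Every smaller factor is NP-hard to achieve. The factor 2 is also the exact worst-case loss from fixing the assignment in advance.

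2. For weighted completion time, with arbitrary finitely supported or geometric processing times, the guarantee is **γ ≈ 1.6508**, the unique root in $(1,\infty)$ of
$$\gamma(\gamma-1)\ln\frac{\gamma}{\gamma-1}=1. \tag{1.1}$$
It does not depend on the variability of the distributions, and it is the exact worst-case loss of probabilistic routing by job type.

3. Suppose instead that the job data are drawn from an explicit list of scenarios and revealed after routing. Then the factor **3/2** of [1] remains valid, and every smaller factor is NP-hard to achieve.

All of the lower bounds hold on identical machines. We do not treat arrivals, and we do not claim that γ is the best polynomial-time factor.

We first derive a nonlinear formulation, then compare a convex version of it with adaptive policies, and then round. The last two sections contain the lower bounds.

## 2 Scheduling Problems

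There are $n$ jobs, indexed by $i$ and $k$, and $m$ machines, indexed by $j$. On machine $j$, job $i$ follows a finite Markov chain whose states we call *stages*; these are the classes through which the job passes. Stage $s$ requires $p_s>0$ units of service, and a job in stage $s$ costs $h_s>0$ per unit time. When a stage ends, the job moves to a random next stage, which is observed, or leaves. From every stage it eventually leaves with probability one.

The first stage of job $i$ has the same holding cost $c_i$ on every machine, and this cost is also paid before the job is routed. The paths of different jobs are independent, and all data are rational.

A job is *plain* if all its holding costs equal $c_i$ and each stage has at most one possible successor, which may be the stage itself. Its cost is then $c_i$ times its completion time, and the only information about its processing time is the service already received. Every finitely supported distribution on the positive rationals, and every geometric distribution, can be represented in this way.

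A *policy* routes each job irrevocably at some time before serving it. It serves at most one job at a time on each machine, and it completes every job. It may randomize, idle, preempt at any instant, and use everything observed so far on all machines. Let OPT be the infimum of the expected total cost.

A *fixed assignment* routes all jobs at time zero. A *routing matrix* does so independently at random, with identical jobs using the same probabilities.

Let $X_{ij}$ indicate that job $i$ is routed to machine $j$, and let $x_{ij}=\mathbb E X_{ij}$. Up to and including the instant at which $i$ is routed, the run of a policy is determined by its coins and the paths of the other jobs. This gives the following property.

**(I)** The path of job $i$ on machine $j$ is independent of the collection consisting of $X_{ij}$, the routing time of $i$, the routing decisions made up to that time, and the paths of all other jobs.

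We next define the indices. For a set $A$ of stages of one chain, let $V_A(s)$ be the expected service from the start of stage $s$ until the job leaves or enters a stage outside $A$. Put $V_A(s)=0$ for $s\notin A$.

Start with all stages in $A$, and raise a parameter $\rho$ from zero while charging each $s\in A$ at rate $V_A(s)$. When the charge of $s$ reaches $h_s$, set $g_s=\rho$ and delete $s$ from $A$. Writing $V_\rho$ for $V_{\{s:\,g_s>\rho\}}$, we obtain
$$h_s=\int_0^\infty V_\rho(s)\,d\rho\qquad\text{for every stage } s. \tag{2.1}$$
Each $V_A$ solves a linear system, and the increments of $\rho$ solve a triangular one, so the indices are computable in polynomial time. The procedure is Klimov's [3, 4], and (2.1) is a form of the work integral identity of [5]. Our proofs apply to any indices satisfying (2.1).

The *index rule* serves whole stages without idling, always choosing a job whose current stage has the largest index.

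Let $W_{ij}(\rho)$ be the service that job $i$ needs on machine $j$ until it first leaves or occupies a stage of index at most $\rho$. Let $a_{ij}(\rho)=\mathbb E W_{ij}(\rho)$. Let $S_{ij}$ be the expected cost of the job when it is run alone on machine $j$. Finally, set
$$Y_j(\rho)=\sum_{i<k}X_{ij}X_{kj}W_{ij}(\rho)W_{kj}(\rho).$$

**LEMMA 2.1.** *Every policy has expected cost at least*
$$\sum_{i,j}x_{ij}S_{ij}+\sum_j\int_0^\infty \mathbb E Y_j(\rho)\,d\rho. \tag{2.2}$$
*Equality holds if all jobs are routed at time zero and each machine uses the index rule. Moreover,*
$$S_{ij}\ge \frac12\int_0^\infty \mathbb E\big[W_{ij}(\rho)^2\big]\,d\rho. \tag{2.3}$$

*Proof.* Fix $j$. Let $R_i(\rho,t)$ be the part of $W_{ij}(\rho)$ still unserved at time $t$ if $X_{ij}=1$, and zero otherwise.

Suppose that at time $t$ job $i$ has been routed to $j$ and is in stage $s$. Given the history, $R_i(\rho,t)$ has mean at most $V_\rho(s)$. By (2.1), the job's cost rate is therefore at least the conditional mean of $\int R_i(\rho,t)\,d\rho$.

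Now consider the event that $i$ is routed to $j$ after time $t$. On this event, (I) and (2.1) show that the same integral has conditional mean $\int a_{ij}(\rho)\,d\rho=c_i$, which is again the job's cost rate.

Applying the first observation to a job run alone, and integrating over $t$, gives (2.3).

By (I), the expected cost that jobs pay while in service is $\sum x_{ij}S_{ij}$. By the two observations, the expected cost that the jobs of machine $j$ pay while not in service is at least
$$\int_0^\infty \mathbb E\int_0^\infty\ \sum_{i\text{ not in service at }t}R_i(\rho,t)\,dt\,d\rho. \tag{2.4}$$
On every sample path, $\sum_{i<k}R_i(\rho,t)R_k(\rho,t)$ falls from $Y_j(\rho)$ to zero. Its rate of decrease is at most the inner sum in (2.4). This proves (2.2).

Now consider the index rule and fix $\rho$. As long as some $R_i$ is positive, the job in service has positive $R_i$, so the rate of decrease equals the inner sum. During this period, a waiting job is either at the start of a stage $s$, with $R_i$ of conditional mean $V_\rho(s)$, or has $R_i=0$ and $V_\rho(s)=0$. After this period, at most one job at a time has index above $\rho$, and that job is in service. Waiting jobs then have $R_i=V_\rho(s)=0$. Thus the inequalities leading to (2.2) are equalities. ∎

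In particular, suppose that the jobs are routed independently at time zero with probabilities $x_{ij}$. Then the index rule is optimal, and its expected cost is the objective of

$$\text{(NLP)}\qquad \min\ \sum_{i,j}x_{ij}S_{ij}+\sum_j\sum_{i<k}x_{ij}x_{kj}\int_0^\infty a_{ij}(\rho)a_{kj}(\rho)\,d\rho$$
$$\text{s.t.}\qquad \sum_j x_{ij}=1,\quad x_{ij}\ge0.$$

Pairwise formulas of this kind for a single machine are classical; see [6, 7]. What we need from Lemma 2.1 is that (2.2) also holds under adaptive routing, where the factors in $Y_j$ are dependent.

## 3 Convex Relaxations

Let $L_j(\rho)=\sum_i x_{ij}a_{ij}(\rho)$. Adding the diagonal terms to (NLP) gives

$$\text{(SPM)}\qquad \min\ \sum_j F_j(x),\qquad F_j(x)=\sum_i x_{ij}S_{ij}+\frac12\int_0^\infty L_j(\rho)^2\,d\rho,$$

subject to the same constraints. The Hessian of $F_j$ is the Gram matrix of the step functions $a_{ij}$, so (SPM) is a convex quadratic program. A deterministic one-stage job has $a_{ij}(\rho)=p_{ij}$ for $\rho<c_i/p_{ij}$ and zero otherwise, and for such jobs we recover the Hessian of [1].

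Let $Z$ be the optimal value of (SPM). We show that $Z/2$ is a lower bound on OPT in general, and that $Z/\gamma$ is a lower bound for plain jobs.

**LEMMA 3.1.** $Z\le 2\,\mathrm{OPT}$.

*Proof.* Take any policy; its matrix $x$ is feasible for (SPM). By (I) and Jensen's inequality,
$$2\,\mathbb EY_j=\mathbb E\Big(\sum_iX_{ij}W_{ij}\Big)^2-\sum_ix_{ij}\mathbb EW_{ij}^2\ \ge\ L_j^2-\sum_ix_{ij}\mathbb EW_{ij}^2 .$$
Together with (2.2) and (2.3), this shows that the cost of the policy is at least $\frac12\sum_j\int L_j^2\,d\rho$. By (2.2), it is also at least $\sum x_{ij}S_{ij}$. Add the two bounds. ∎

Jensen's inequality allows for a policy that removes all the variance from the load of a machine. With plain jobs this has a price, because a job that has been routed must be finished there. The next lemma measures that price. We write $y_+=\max(y,0)$.

**LEMMA 3.2.** *Consider a plain job on one machine, with weight $c$ and mean processing time $\bar p$, and drop the subscripts. There is a function $\psi\ge0$ with $\int_0^\infty\psi(\rho)\,d\rho\le(\gamma-1)c\bar p$ such that, for all $\rho\ge0$ and all real $y$,*
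$$\frac{\gamma^2}{2}\,\mathbb E\big[y_+^2-(y-W(\rho))_+^2\big]\ \ge\ \gamma y\,a(\rho)-\psi(\rho). \tag{3.1}$$

*Proof.* Let $P$ be the processing time, and let $A(t)=\mathbb E\min(P,t)$. Let $\tau$ be the inverse of $A$ on $[0,\bar p)$, so that $\tau'(b)=1/\Pr(P>\tau(b))$ almost everywhere. Since the job is plain, $W(\rho)=\min(P,t_\rho)$ for a constant $t_\rho\in[0,\infty]$, and $a(\rho)=A(t_\rho)$. Define
$$\Psi(a)=\gamma^2\int_0^{a/\gamma}\tau(b)\,db,\qquad \psi(\rho)=\Psi(a(\rho)).$$

For $y<0$, inequality (3.1) is immediate. For $y\ge0$, its left side equals $\gamma^2\int_0^y\min(A(u),a)\,du$, where $a=a(\rho)$. Subtracting this from $\gamma ya$ leaves
$$\gamma^2\int_0^y\Big(\frac a\gamma-\min(A(u),a)\Big)du\ \le\ \gamma^2\int_0^\infty\Big(\frac a\gamma-A(u)\Big)_+du=\Psi(a).$$
This proves (3.1).

To bound $\int\psi$, put $H(b)=\int_0^\infty(a(\rho)-b)_+\,d\rho$. If $s$ is the stage occupied by the unfinished job after $t$ units of service, then
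$$(a(\rho)-A(t))_+=\mathbb E(W(\rho)-t)_+\le\Pr(P>t)\,V_\rho(s).$$
Integrating over $\rho$ and using (2.1) gives
$$H(b)\,\tau'(b)\le c. \tag{3.2}$$
The function $H$ is convex and $H(\bar p)=0$. Hence, for $0\le b\le\bar p$,
$$H(b)\le\frac{\bar p-b}{\bar p-b/\gamma}\,H(b/\gamma). \tag{3.3}$$
Since $\Psi(0)=\Psi'(0)=0$ and $\Psi''(b)=\tau'(b/\gamma)$, we have $\Psi(a)=\int_0^{\bar p}(a-b)_+\tau'(b/\gamma)\,db$. Now apply (3.3), and then (3.2) at the point $b/\gamma$:
$$\int_0^\infty\psi\,d\rho=\int_0^{\bar p}H(b)\tau'(b/\gamma)\,db\le c\int_0^{\bar p}\frac{\bar p-b}{\bar p-b/\gamma}\,db=c\bar p\Big(\gamma-\gamma(\gamma-1)\ln\frac\gamma{\gamma-1}\Big).$$
By (1.1), the last expression is $(\gamma-1)c\bar p$. ∎

**LEMMA 3.3.** *If all jobs are plain, then $Z\le\gamma\,\mathrm{OPT}$.*

*Proof.* Take any policy, and fix $j$ and $\rho$. Order the jobs routed to $j$ by routing time, breaking ties by job number. Let $U_i$ be the sum of $W_{kj}$ over the jobs $k$ that precede $i$. Then $Y_j=\sum_iX_{ij}U_iW_{ij}$, and by (I) the pair $(X_{ij},X_{ij}U_i)$ is independent of $W_{ij}$.

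Let $\Phi(u)=\frac{\gamma^2}2(L_j/\gamma-u)_+^2$. The sum below telescopes, and we bound each of its terms by (3.1) with $y=L_j/\gamma-U_i$:
$$\begin{aligned}
\tfrac12L_j^2=\Phi(0)&\ge\mathbb E\sum_iX_{ij}\big(\Phi(U_i)-\Phi(U_i+W_{ij})\big)\\
&\ge\mathbb E\sum_iX_{ij}\big((L_j-\gamma U_i)a_{ij}-\psi_{ij}\big)\\
&=L_j^2-\gamma\,\mathbb EY_j-\sum_ix_{ij}\psi_{ij}.
\end{aligned}$$
Rearrange and integrate over $\rho$. A plain job has $S_{ij}=c_i\bar p_{ij}$, so Lemma 3.2 gives
$$F_j(x)\le\gamma\Big(\sum_ix_{ij}S_{ij}+\int_0^\infty\mathbb EY_j\,d\rho\Big).$$
Sum over $j$ and use (2.2). ∎

## 4 Rounding

We use the independent rounding of [1, 2], again under the name RR. *Step 1*: Compute an optimal solution $x^*$ of (SPM). *Step 2*: Independently for each $i$, draw the machine of job $i$ from the distribution $(x^*_{ij})_j$. *Step 3*: Run the index rule on every machine.

**THEOREM 4.1.** *In the model of §2, algorithm RR has expected cost at most $2\,\mathrm{OPT}$, and at most $\gamma\,\mathrm{OPT}$ if all jobs are plain. A routing matrix and a fixed assignment with these guarantees can each be computed in deterministic polynomial time.*

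*Proof.* Convex quadratic programs with rational data can be solved exactly in polynomial time [8]. By convexity, averaging the rows of identical jobs preserves optimality, so we may take $x^*$ to be a routing matrix.

The expected cost of RR is the objective of (NLP) at $x^*$, which is at most $Z$. Lemmas 3.1 and 3.3 give the two bounds. That objective is linear in each row, so the rows can be made integral one at a time without increasing it. ∎

The closest earlier result is the 2-approximation of Megow and Vredeveld [7] for preemptive stochastic scheduling. It concerns identical machines, and allows migration and release dates. For unrelated machines, the nonclairvoyant algorithm of [9] relies on migration. The guarantees without preemption grow with a bound $\Delta$ on the squared coefficients of variation. They include the factor $(3+\Delta)/2+\epsilon$ of Skutella, Sviridenko and Uetz [10] and the online bounds of [11]. We know of no published guarantee for unrelated machines without migration that is independent of the distributions.

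We now turn to the *scenario problem*. The input lists scenarios and their probabilities. Each scenario specifies which jobs are present, together with their weights and deterministic processing times. The assignment is chosen first. The scenario is then revealed, and each machine is sequenced. The objective is the expected weighted completion time. The argument of [1] carries over as follows.

**PROPOSITION 4.2.** *Algorithm RR, with the objective of (SPM) averaged over the scenarios, is a 3/2-approximation for the scenario problem.*

*Proof.* Let $S$ and $Q$ be the linear and quadratic parts of the averaged objective at an optimal assignment. A deterministic one-stage job has $\int a_{ij}^2\,d\rho=S_{ij}$, so the optimal cost is $S/2+Q$. The optimal cost is also at least $S$. Algorithm RR costs at most $S+Q=(S/2+Q)+S/2$. ∎

## 5 Limits of Static Routing

**THEOREM 5.1.** *For every $\epsilon>0$ and each statement below, there is an instance on identical machines for which the statement holds, however the machines are sequenced.*

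1. *The jobs are plain, and every routing matrix costs at least $(\gamma-\epsilon)\,\mathrm{OPT}$.*
2. *Every fixed assignment costs at least $(2-\epsilon)\,\mathrm{OPT}$.*
3. *The jobs are plain, and every fixed assignment costs at least $1.577\,\mathrm{OPT}$.*

*Proof.* In all three instances every index is at least 1. Let $\bar p_i$ be the mean total processing time of job $i$. Keeping only the levels $\rho<1$ in (2.2) shows that independent routing at time zero costs at least
$$\sum_iS_i+\frac12\sum_j\Big[\Big(\sum_ix_{ij}\bar p_i\Big)^2-\sum_ix_{ij}^2\bar p_i^2\Big]. \tag{5.1}$$
This includes fixed assignments, for which $x$ is integral.

*Part 1.* Let $z=\ln\frac\gamma{\gamma-1}$. Then $z=1/(\gamma(\gamma-1))<1$ and $1-e^{-z}=1/\gamma$. For $y\in\{1/N,2/N,\dots,1\}$, a job of type $y$ has weight $y/z$. Its processing time is geometric on the positive multiples of $1/N$, with mean $y/z$, so its index is 1. (Rational approximations of these numbers suffice.)

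Consider the following rule for one machine: whenever the machine is free at a time $1-y<1$, start a job of type $y$. Let $\nu_y>0$ be the expected number of type-$y$ jobs used, and put
$$L=\sum_y\nu_y\,\frac yz,\qquad S=\sum_y\nu_y\Big(\frac yz\Big)^2 .$$
A job of type $y$ has expected cost $(y/z)(1-y+y/z)$, so the rule costs $C=L-zS+S$.

The instance has $m$ machines and $n_y=\lfloor m\nu_y\rfloor$ jobs of type $y$. Run the rule on every machine, idling for a simulated processing time if the required type is exhausted. When all machines have finished, spread the leftover jobs evenly and serve them.

For fixed $N$, the number of leftover jobs has second moment $O(m)$, and each machine receives $O(1)$ of them. The time at which their service begins has second moment $O(\log^2m)$. By the Cauchy–Schwarz inequality they cost $o(m)$. Hence $\mathrm{OPT}\le mC+o(m)$.

For a routing matrix, identical jobs have identical rows, so
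$$\sum_ix_{ij}^2\bar p_i^2\le\frac1{\min_yn_y}\Big(\sum_ix_{ij}\bar p_i\Big)^2 .$$
By (5.1) and convexity, every routing matrix costs at least $m(S+L^2/2)-o(m)$.

Now let $N\to\infty$. Each job started by the rule ends at or after time 1 with probability at least $1-z$, uniformly in $N$. By dominated convergence, $L$ and $S$ tend to their values for exponential processing times.

In that limit, $y$ starts at 1 and is multiplied at each step by an independent copy of $(1-E/z)_+$, where $E$ is a unit exponential variable. This factor has mean $2-\gamma$ and second moment $1-2(2-\gamma)/z$. Summing the geometric series gives
$$L=\gamma,\qquad S=\frac{\gamma(\gamma-1)}{2(2-\gamma)} .$$
Therefore
$$\gamma C-S=\gamma^2+S\Big(\gamma-1-\frac1{\gamma-1}\Big)=\frac{\gamma^2}2,$$
that is, $S+L^2/2=\gamma C$.

*Part 2.* Take $m/\delta$ jobs, each with a first stage of length $\eta$ and holding cost 1. After this stage, a job leaves with probability $1-\delta$. Otherwise it *survives* and passes through $N$ stages of length $1/N$, with holding costs $1,1-1/N,\dots,1/N$. These stages have index 1, and the first stage has index at least 1 when $\eta+\delta\le1$.

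Let $\eta\to0$, then $m\to\infty$, and finally $\delta\to0$ and $N\to\infty$. By (5.1), every fixed assignment costs at least $1/2+1/2$ per machine in the limit.

An adaptive policy can serve the first stages one at a time, each on a machine holding the fewest survivors. The cost of this phase vanishes with $\eta$. The number of survivors has mean $m$ and variance at most $m$, so those beyond one per machine cost $o(m)$, as in Part 1. Every other survivor costs $(N+1)/(2N)$. The cost per machine thus tends to $1/2$.

*Part 3.* Keep the first stages and the order of limits. Give each survivor holding cost 1 and a geometric remaining time $G$ of mean 1 on the positive multiples of $1/N$. Let $y=4/5$, with $N$ a multiple of 5. Add $\lfloor mN\,\mathbb E(y-G)_+\rfloor$ short deterministic jobs, each of length and weight $1/N$. By (5.1), the limiting cost per machine of a fixed assignment is at least $1+(y+e^{-y})^2/2$.

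The adaptive policy places the survivors as in Part 2. Each machine then serves its survivor, or simulates one, and afterwards serves short jobs until time $y$. Shortages and leftovers are treated as in Part 1. The limiting cost per machine is
$$1+\int_0^yt(1-e^{-t})\,dt=\frac{y^2}2+(1+y)e^{-y}.$$
The ratio is $1.7804\ldots/1.1287\ldots>1.577$. ∎

For deterministic one-stage jobs, correlated rounding beats 3/2 [12], and the ratio $1.3168+\epsilon$ has been announced [13]. Part 3 shows that for stochastic plain jobs no rounding to a fixed assignment can even reach 3/2. The exact loss of fixed assignments for plain jobs lies between 1.577 and γ, and we leave it open.

## 6 Hardness

The factors in Theorem 4.1 for general jobs and in Proposition 4.2 cannot be improved by any polynomial-time method unless P = NP.

**THEOREM 6.1.** *For every sufficiently small $\epsilon>0$ there is an $m$ such that the following tasks are NP-hard on $m$ identical machines:*

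1. *approximating OPT within $2-\epsilon$ in the model of §2, even if every job has a deterministic sequence of stages;*
2. *approximating the scenario problem within $3/2-\epsilon$, even if every job present has unit weight and unit length.*

Both parts follow from one statement about set systems. Let $B_1,\dots,B_n$ be subsets of a finite set $\Omega$. Given an assignment of the sets to $m$ machines, let $N_{je}$ be the number of sets on machine $j$ that contain $e$.

**LEMMA 6.2.** *For every $\epsilon\in(0,1)$ there is an $m$ for which it is NP-hard to distinguish the following cases, given a set system in which each element lies in exactly $m$ sets.*

- *YES: some assignment has $N_{je}=1$ for all $j$ and $e$.*
- *NO: every assignment has $\sum_{j,e}N_{je}^2\ge(2-\epsilon)m|\Omega|$.*

The construction follows the use of a repeated coloring game for the domatic number [14] and for submodular welfare [15]. A factor of 2 is also known for affine congestion games with arbitrary strategy sets [16]; here a job chooses only among identical machines. We use two published facts.

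- There is an $\alpha>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\alpha$ fraction of the edges monochromatic [14].
- If a two-prover game with answer sets of bounded size has value bounded away from 1, then the value of its $\ell$-fold parallel repetition is at most $2^{-\kappa\ell}$. Here $\kappa>0$ depends only on these two bounds [17].

*Proof of Lemma 6.2.* Given a 5-regular graph, choose a random edge and a random endpoint of it. One prover colors the two ends of the edge with distinct colors, and the other colors the endpoint. They win if they agree. In the negative case this game has value at most $1-\alpha/2$.

Repeat the game $\ell$ times in parallel, and let $\delta$ be the resulting bound on its value. The questions are now a uniform $\ell$-tuple $u$ of vertices and a uniform choice $v$ among the $5^\ell$ tuples of edges incident to $u$; we write $v\sim u$. The tuple $v$ has $m=6^\ell$ possible answers $a$. Each determines an answer $\pi_{vu}(a)\in\Gamma=\{1,2,3\}^\ell$ for $u$, and $\pi_{vu}$ is $2^\ell$-to-one.

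The elements of $\Omega$ are the pairs $(u,\varphi)$, where $\varphi$ is any function from $\Gamma$ to $\{v:v\sim u\}$. There is one set for each pair $(v,a)$:
$$B_{v,a}=\{(u,\varphi):\ v\sim u,\ \varphi(\pi_{vu}(a))=v\}.$$
For fixed $\ell$ the system has polynomial size. Every element lies in $3^\ell2^\ell=m$ sets.

Fix a machine, and let $\mathcal L_v$ be the set of answers $a$ for which $B_{v,a}$ is assigned to it. For a given $u$, let $f_v(b)$ be the number of $a\in\mathcal L_v$ with $\pi_{vu}(a)=b$. The number of sets on this machine that contain $(u,\varphi)$ is
$$N=\sum_{b\in\Gamma}f_{\varphi(b)}(b). \tag{6.1}$$

Suppose that the graph has a proper 3-coloring. Permuting the three colors separately in each of the $\ell$ coordinates yields $m$ perfect strategies. Each pair $(v,a)$ occurs in exactly one of them. Give each strategy its own machine. On that machine, all the $f_v$ with $v\sim u$ are the indicator of the same $b$, so (6.1) equals 1. This is the YES case.

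Now consider the negative case, with an arbitrary assignment. Fix a machine and a tuple $u$. Let $\lambda_u=\mathbb E_v|\mathcal L_v|$, where $v\sim u$ is uniform. For uniform $\varphi$ the terms of (6.1) are independent, and hence
$$\mathbb E_\varphi N^2=\lambda_u^2+\mathbb E_v\|f_v\|_2^2-\|\mathbb E_vf_v\|_2^2 . \tag{6.2}$$
Fix $K\ge6$, and call $v$ *light* if $|\mathcal L_v|\le K$. Put $q_u=\mathbb E_v[f_v\mathbf 1_{\{v\text{ light}\}}]$. We claim that
$$\mathbb E_\varphi N^2\ge(3-6/K)\lambda_u-1-2\|q_u\|_2^2 . \tag{6.3}$$

If $\lambda_u\ge3$, this follows from $\mathbb E_\varphi N^2\ge\lambda_u^2$. Otherwise $v$ fails to be light with probability at most $3/K$, so the Cauchy–Schwarz inequality gives
$$\|\mathbb E_vf_v\|_2^2\le2\|q_u\|_2^2+2\|\mathbb E_vf_v-q_u\|_2^2\le2\|q_u\|_2^2+\frac6K\,\mathbb E_v\|f_v\|_2^2 .$$
Since $f_v$ has nonnegative integer entries, $\mathbb E_v\|f_v\|_2^2\ge\lambda_u$. Also $\lambda_u^2\ge2\lambda_u-1$. Substituting these bounds in (6.2) proves (6.3).

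Let one prover answer $u$ by a maximizer of $q_u$. Let the other answer $v$ by a uniform member of $\mathcal L_v$, if there is one. They win with probability at least $\mathbb E_u\|q_u\|_\infty/K$, so $\mathbb E_u\|q_u\|_\infty\le K\delta$. Since $\|q_u\|_1\le K$, we obtain $\mathbb E_u\|q_u\|_2^2\le K^2\delta$.

For each $u$, the numbers $\lambda_u$ of the $m$ machines sum to $m$. Averaging (6.3) over $u$ and summing over the machines therefore gives
$$\frac1{|\Omega|}\sum_{j,e}N_{je}^2\ge\Big(2-\frac6K-2K^2\delta\Big)m .$$
Choose $K\ge12/\epsilon$, and then choose $\ell$ so that $2K^2\delta\le\epsilon/2$. ∎

*Proof of Theorem 6.1.* Apply Lemma 6.2 with a small parameter $\epsilon'$, and write $\Omega=\{1,\dots,d\}$. There is one job for each set.

For Part 1, fix a large integer $M$. For each $e\in B_i$, in increasing order, job $i$ has a block of total length $M^e$, divided into $M$ equal stages. Give these stages the index $M^{-2e}$. Let the holding cost of a stage be the sum of $g_sp_s$ over that stage and all later stages of the job. The indices do not increase along a job, so (2.1) holds. All numbers have polynomially many bits.

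Expanding both sides shows that
$$S_i=\frac12\int_0^\infty W_i(\rho)^2\,d\rho+\frac12\sum_{s\text{ of job }i}g_sp_s^2=\frac12\int_0^\infty W_i(\rho)^2\,d\rho+\frac{|B_i|}{2M}.$$
The $W_i$ are deterministic and $\sum_i|B_i|=md$. By Lemma 2.1, OPT is therefore the minimum over assignments of
$$\frac12\sum_j\int_0^\infty\Big(\sum_iX_{ij}W_i(\rho)\Big)^2d\rho+\frac{md}{2M}=\frac12\sum_j\sum_{e,f}N_{je}N_{jf}M^{-|e-f|}+\frac{md}{2M}.$$
In the YES case this minimum is at most $\frac{md}2\big(1+\frac2{M-1}+\frac1M\big)$. In the NO case the terms with $e=f$ already contribute at least $\frac{md}2(2-\epsilon')$. The ratio tends to 2 as $M\to\infty$ and $\epsilon'\to0$.

For Part 2, take $d$ equally likely scenarios. Job $i$ is present in scenario $e$, with unit weight and length, exactly when $e\in B_i$. An assignment costs
$$\frac1d\sum_{j,e}\frac{N_{je}(N_{je}+1)}2 .$$
The optimum is $m$ in the YES case and at least $(3-\epsilon')m/2$ in the NO case. ∎

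Bosman et al. [18] study the scenario problem on identical machines, and give a $(3/2-1/(2m))$-approximation together with APX-hardness. Part 2 shows that their guarantee is asymptotically optimal as $m$ grows, unless P = NP.
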